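# The convergence rate of the alternating linearization bundle method for polyhedral oracles and nonlinear multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kiwiel's alternating linearization bundle method for minimizing the sum of a simple convex function and a polyhedral function. We assume an exact oracle, exact subproblem solutions, a constant stepsize and models that keep the active cuts. Under quadratic growth and a local smoothness condition, both valid for every feasible multicommodity flow problem with Kleinrock costs, accuracy $\varepsilon$ is reached in $O(\ln^2(1/\varepsilon))$ iterations, null steps included. The square cannot be removed. On nondegenerate problems, for stepsizes below an explicit threshold and an open set of starting points, the error after $k$ iterations is $\exp(-\Theta(\sqrt k))$. Except for borderline parameter values, we compute the constant in the exponent. For two parallel Kleinrock arcs with unequal capacities, this rate occurs for any given starting point, stepsize and descent parameter, once the demand is close enough to the total capacity. Under the assumptions of the upper bound, replacing the descent test by a residual test gives $O(\ln(1/\varepsilon))$ iterations.

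**Key words:** nondifferentiable optimization, bundle methods, alternating linearization, rate of convergence, network flows

## 1 Introduction

We analyze the speed of the alternating linearization (AL for short) bundle method of Kiwiel [8] on the problem

$$\theta_*:=\min\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\},\qquad \pi:=\max_{i\in I}\ell_i. \tag{1.1}$$

Here $\sigma:\mathbb R^m\to(-\infty,\infty]$ is closed proper convex, and the $\ell_i$ are finitely many affine functions. At a given point, an oracle returns one piece $\ell_i$ attaining the maximum. The dual of the nonlinear multicommodity flow problem (NMFP for short), which motivated [8], has this form: $\sigma$ is the conjugate of the arc costs, and the oracle computes shortest paths.

The method approximates a proximal point step [18] by two subproblems. The first uses a cutting-plane model of $\pi$ and a linearization of $\sigma$. The second uses $\sigma$ and a linearization of $\pi$. A descent test then decides whether the prox center moves. Convergence is proved in [8], without a rate.

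There are two reasons to expect linear convergence on NMFP. Without the splitting, a proximal bundle method with enough cuts converges linearly on piecewise smooth functions with quadratic growth, as shown by Lin and Zhang [16]. Without the test, AL with an exact model is the Douglas–Rachford method [15], whose local linear convergence on partly smooth problems is studied in [13]. We ask whether linear convergence survives when the splitting and the test are combined.

It does not, even on a network with two arcs. For a constant stepsize $t$, a descent parameter $\kappa$ and models that keep the active cuts, we prove the following.

- Under quadratic growth and a local smoothness condition, $O(\ln^2(1/\varepsilon))$ iterations suffice (Theorem 3.3). This covers all feasible NMFPs with Kleinrock costs, and those with BPR costs under a condition on unused arcs (Theorem 6.1). Only $m+2$ cuts need to be stored.
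- On nondegenerate problems, let $\mu$ be the least curvature of $\sigma$ along the kink of $\pi$. If $t\mu<\kappa/(1-\kappa)$, then from an open set of starting points the $l$th descent step costs $\Theta(l)$ null steps, and the error is $\exp(-\Theta(\sqrt k))$. If the kink is a line and the parameters lie just beyond this threshold, every run converges linearly (Theorem 4.5).
- On two sufficiently loaded parallel Kleinrock arcs of unequal capacities, the slow rate occurs from any prescribed starting point (Theorem 6.3).
- Under the assumptions of the upper bound, a different rule for moving the center gives linear convergence with the same subproblems (Theorem 5.1).

The slowdown arises because the test is applied at the solution of the second subproblem, which misses the kink of $\pi$. This miss is of first order in the distance to the optimum, whereas the decrease available along the kink is of second order. The test therefore asks the miss to shrink by roughly the factor $1-\kappa$ at each descent step. Progress along the kink supplies only the factor $1/(1+t\mu)$, and ever more null steps must supply the rest.

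For AL with a descent test, the best earlier bound that we know under quadratic growth is $O(\varepsilon^{-1}\ln(1/\varepsilon))$. It is due to Du, Lin and Ruszczyński [4], concerns a relative of the method of [9] with exact models, and does not use polyhedrality. General rates for unsplit bundle methods are given in [3, 5].

Our upper bound uses Hoffman's lemma in the manner familiar from coordinate descent [17] and Frank–Wolfe methods [1, 10]. The Frank–Wolfe view of null steps for polyhedral functions is developed in [6]. Our local analysis uses the $\mathcal{VU}$-decomposition [11] and, like [13], identifies the active subspace before linearizing. The main new element is a recursion for the number of null steps (Lemma 4.3). Inexact oracles, approximate subproblem solutions and variable stepsizes, all allowed in [8], are not treated.

Sect. 2 states the method and its dual interpretation. Sect. 3 proves the upper bound, and Sect. 4 the exact rate. The modified test is given in Sect. 5, and the applications to NMFP in Sect. 6.

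## 2 The method and its dual interpretation

Let $g_i:=\nabla\ell_i$, let $\Gamma>0$ bound all $|g_i-g_j|$, and let $\Lambda$ be the unit simplex in $\mathbb R^I$. For $\nu\in\Lambda$, put $\ell_\nu:=\sum_i\nu_i\ell_i$ and $g_\nu:=\nabla\ell_\nu$. Let $C:=\operatorname{dom}\sigma$ and $\Delta:=\theta-\theta_*$.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants may depend on the problem, the parameters and the run, but not on the iteration.

The following is [8, Alg. 2.1] in our setting, without its stopping step.

**Algorithm 2.1**

**Step 0** (*Initiation*). Choose $t>0$, $\kappa\in(0,1)$, $u^1\in C$ and $q^0\in\partial\sigma(u^1)$. Let $i_1$ be the oracle's index at $u^1$. Set $J_1:=\{i_1\}$, $\hat u^1:=u^1$, $k:=1$.

**Step 1** (*$\pi$-subproblem*). Find
$$\check u^{k+1}:=\arg\min\Big\{\max_{i\in J_k}\ell_i(\cdot)+\langle q^{k-1},\cdot\rangle+\tfrac1{2t}|\cdot-\hat u^k|^2\Big\}.$$
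Find also a multiplier $\nu^k\in\Lambda$, supported on indices of $J_k$ attaining this maximum at $\check u^{k+1}$, such that $\check u^{k+1}=\hat u^k-t(g_{\nu^k}+q^{k-1})$.

**Step 2** (*$\sigma$-subproblem*). Set
$$u^{k+1}:=\arg\min\big\{\sigma(\cdot)+\ell_{\nu^k}(\cdot)+\tfrac1{2t}|\cdot-\hat u^k|^2\big\},\qquad q^k:=(\hat u^k-u^{k+1})/t-g_{\nu^k},$$
and compute the predicted descent $v_k:=\theta(\hat u^k)-\sigma(u^{k+1})-\ell_{\nu^k}(u^{k+1})$.

**Step 3** (*Oracle call and selection*). Let $i_{k+1}$ be the oracle's index at $u^{k+1}$. Choose $J_{k+1}\subset I$ containing $i_{k+1}$ and $\operatorname{supp}\nu^k$.

**Step 4** (*Descent test*). If $\theta(u^{k+1})\le\theta(\hat u^k)-\kappa v_k$, set $\hat u^{k+1}:=u^{k+1}$ (descent step). Otherwise set $\hat u^{k+1}:=\hat u^k$ (null step).

**Step 5** (*Loop*). Replace $k$ by $k+1$ and return to Step 1.

By Carathéodory's theorem, one may keep $|J_k|\le m+2$. We denote the successive centers by $x^0=u^1,x^1,\dots$. *Cycle* $l$ consists of the $N_l$ iterations from the adoption of $x^l$ up to and including the next descent step. Put

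$$e_k:=\pi(u^{k+1})-\ell_{\nu^k}(u^{k+1}),\qquad \omega_k:=|u^{k+1}-\check u^{k+1}|,\qquad r_k:=e_k+\omega_k,$$

and $k(\varepsilon):=\min\{k:v_k\le\varepsilon\}$. Since

$$v_k=\theta(\hat u^k)-\theta(u^{k+1})+e_k, \tag{2.1}$$

the descent test is equivalent to $e_k\le(1-\kappa)v_k$.

Let $T(x)$ and $\Phi(x)$ be the minimizer and the minimum of $\theta+\frac1{2t}|\cdot-x|^2$. Let $u_x(\nu)$ and $D_x(\nu)$ be those of $\sigma+\ell_\nu+\frac1{2t}|\cdot-x|^2$. Both minimizers are nonexpansive in $x$. Define

$$D_x(\nu,q):=\ell_\nu(x)+\langle q,x\rangle-\sigma^*(q)-\tfrac t2|g_\nu+q|^2 .$$

By duality, $\Phi(x)=\max_\nu D_x(\nu)$ and $D_x(\nu)=\max_qD_x(\nu,q)$. With $u:=u_x(\nu)$, the last maximum is attained at $q:=(x-u)/t-g_\nu\in\partial\sigma(u)$. Expanding the square gives, for all $u'\in C$,

$$\theta(u')+\tfrac1{2t}|u'-x|^2-D_x(\nu)=\tfrac1{2t}|u'-u|^2+\big[\pi(u')-\ell_\nu(u')\big]+\big[\sigma(u')-\sigma(u)-\langle q,u'-u\rangle\big]. \tag{2.2}$$

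All three terms on the right are nonnegative. Finally, let

$$\delta_k:=\Phi(\hat u^k)-D_{\hat u^k}(\nu^k),\qquad \psi(e):=\tfrac12\min\{e,\ e^2/(t\Gamma^2)\}.$$

The next lemma collects standard estimates (cf. [4, 8, 9]). They do not depend on the test used in Step 4.

**Lemma 2.2**

(1) $|u^{k+1}-T(\hat u^k)|^2\le2t\delta_k$ *and* $\psi(e_k)\le\delta_k\le e_k$.

(2) $v_k\ge\theta(\hat u^k)-\Phi(\hat u^k)$ *and* $v_k\ge|u^{k+1}-\hat u^k|^2/t$.

(3) *If* $\hat u^{k+1}=\hat u^k$, *then* $\delta_{k+1}+\omega_{k+1}^2/2t\le\delta_k-\psi(e_k)$.

(4) *If* $\hat u^{k+1}=u^{k+1}=:x'$, *then*
$$\delta_{k+1}+\omega_{k+1}^2/2t\le\min\{e_k,\ \Phi(x')-D_{x'}(\nu^k)\}+|x'-\hat u^k|^2/2t .$$

*Proof.* Let $x:=\hat u^k$.

(1) Take $u'=T(x)$ and $u'=u^{k+1}$ in (2.2) to get the first and last inequalities. Next, move $\nu^k$ a fraction $\alpha\in[0,1]$ of the way to the vertex $i_{k+1}$ of $\Lambda$. This increases $D_x(\cdot,q^k)$ by at least $\alpha e_k-t\alpha^2\Gamma^2/2$. For the best $\alpha$ the increase is at least $\psi(e_k)$, and it cannot exceed $\delta_k$.

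(2) Use $v_k=\theta(x)-D_x(\nu^k)+|u^{k+1}-x|^2/2t$, the bound $D_x(\nu^k)\le\Phi(x)$, and (2.2) with $u'=x$.

(3) The multiplier $\nu^{k+1}$ maximizes $D_{\hat u^{k+1}}(\cdot,q^k)$ over the multipliers supported in $J_{k+1}$, which include those tried in (1). By strong concavity, passing from $q^k$ to $q^{k+1}$ then gains at least $\frac t2|q^{k+1}-q^k|^2=\omega_{k+1}^2/2t$.

(4) By the same argument, the left side is at most $\Phi(x')-D_{x'}(\nu^k,q^k)$. We have
$$D_{x'}(\nu^k,q^k)=\sigma(x')+\ell_{\nu^k}(x')-|x'-x|^2/2t,$$
and $\sigma(x')+\ell_{\nu^k}(x')\ge\max\{\Phi(x')-e_k,\ D_{x'}(\nu^k)\}$. ∎

While the centers stay in a bounded set, $u^{k+1}$, $e_k$ and $\delta_k$ are bounded, and hence $\psi(e_k)\gtrsim e_k^2$.

## 3 An upper bound

Let $u^*$ minimize $\theta$, and let $I_*:=\{i:\ell_i(u^*)=\pi(u^*)\}$. In this section we make two assumptions.

**(A1)** $\Delta(u)\gtrsim|u-u^*|^2$ near $u^*$.

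**(A2)** The coordinates split as $u=(u_F,u_Z)$, either block possibly empty, with $\sigma(u)=\sigma_F(u_F)+\sigma_Z(u_Z)$. The pieces $\ell_i$, $i\in I_*$, do not depend on $u_Z$. Near $u_F^*$, $\sigma_F$ is the sum of a convex function $\sigma_0$ with Lipschitz gradient and the indicator function of a polyhedron containing $\operatorname{dom}\sigma_F$.

By convexity, (A1) extends to every bounded set, and $\theta$ has bounded level sets.

We use Hoffman's lemma [7] in the following form. For a linear map $\mathcal L$ and a polyhedron $\mathcal P$, we have $\operatorname{dist}(p,\mathcal P\cap\mathcal L^{-1}b)\lesssim|\mathcal Lp-b|$, uniformly in $p\in\mathcal P$ and $b\in\mathcal L\mathcal P$.

**Lemma 3.1** *There is a bounded neighborhood $\mathcal N$ of $u^*$ with the following property. Let $x\in\mathcal N$, $\nu\in\Lambda$ and $u:=u_x(\nu)$, and let $\check u$ be a point at which all $\ell_i$, $i\in\operatorname{supp}\nu$, are equal. Then, with a uniform constant,*
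$$\Phi(x)-D_x(\nu)\lesssim\big(\pi(u)-\ell_\nu(u)+|u-\check u|\big)^2 .$$

*Proof.* Let $\delta$ denote the left side and let $\bar u:=T(x)$. We first find a maximizer $\nu'$ of $D_x$ with $|\nu'-\nu|\lesssim\sqrt\delta$. Since $\Lambda$ is bounded, we may assume that $\delta$ is small. For $u'=\bar u$, each term on the right of (2.2) is at most $\delta$. As $|\bar u-u^*|\le|x-u^*|$, both $\bar u$ and $u$ are near $u^*$.

Describe the polyhedron in (A2) by affine inequalities $h_j\le0$. The subgradient in (2.2) has the form $q=\xi+\sum_j\tau_j\nabla h_j$, where
$$\tau_j\ge0,\qquad \tau_jh_j(u)=0,\qquad \xi\in\partial\sigma(u),\qquad \xi_F=\nabla\sigma_0(u_F).$$
The affine function $L:=\ell_\nu+\sum_j\tau_jh_j$ has gradient $(x-u)/t-\xi$.

Make the same construction for a maximizer $\bar\nu$ of $D_x$, obtaining $\bar\xi$ and $\bar L$. By (2.2), $u_x(\bar\nu)=\bar u$ and $\bar L(\bar u)=\ell_{\bar\nu}(\bar u)=\pi(\bar u)$. We compare $L$ with $\bar L$.

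- The $F$-components of their gradients differ by $O(|u-\bar u|)=O(\sqrt\delta)$.
- At $\bar u$, the pieces outside $I_*$ lie below $\pi$ by a fixed margin. Their total weight is thus $O(\delta)$ in $\nu$ and zero in $\bar\nu$. So the $Z$-components of the gradients differ by $O(\delta)$.
- The last bracket in (2.2) is at least $-\sum_j\tau_jh_j(\bar u)\ge0$. Hence $0\le\bar L(\bar u)-L(\bar u)\le\delta$.

Hoffman's lemma, applied to the linear map $(\nu,\tau)\mapsto L$, gives $\nu'\in\Lambda$ and $\tau'\ge0$ with $\ell_{\nu'}+\sum_j\tau'_jh_j=\bar L$ and $|\nu'-\nu|\lesssim\sqrt\delta$. Thus $\ell_{\nu'}\ge\bar L$ on $C$. Since $\bar\xi\in\partial\sigma(\bar u)$, the point $\bar u$ minimizes $\sigma+\bar L+\frac1{2t}|\cdot-x|^2$, with value $\Phi(x)$. So $\nu'$ maximizes $D_x$.

Consequently,
$$\delta\le\ell_{\nu'}(u)-\ell_\nu(u)=\sum_i(\nu_i'-\nu_i)\big(\ell_i(u)-\ell_\nu(u)\big).$$
The second factor in each term is at most $\pi(u)-\ell_\nu(u)$. If the first factor is negative, then $i\in\operatorname{supp}\nu$, and the second is at least $-\Gamma|u-\check u|$. Hence $\delta\lesssim\sqrt\delta\,(\pi(u)-\ell_\nu(u)+|u-\check u|)$. ∎

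**Lemma 3.2** *There is $\chi\in(0,1)$ such that, whatever test is used in Step 4:*

(1) *If $\hat u^k\in\mathcal N$, then $|u^{k+1}-T(\hat u^k)|\lesssim r_k$.*

(2) *If $k>k_0$ and $\hat u^{k_0}=\dots=\hat u^k\in\mathcal N$, then $r_k\lesssim\chi^{k-k_0}\delta_{k_0}^{1/2}$.*

*Proof.* Lemma 3.1 gives $\delta_k\lesssim r_k^2$, so (1) follows from Lemma 2.2(1). For $k_0<j<k$, Lemma 2.2(3) gives
$$\delta_{j-1}-\delta_{j+1}\ge\omega_j^2/2t+\psi(e_j)\gtrsim r_j^2\gtrsim\delta_j\ge\delta_{j+1}.$$
Thus $\delta_j$ decreases by a fixed factor every two iterations. Finally, $r_k^2\lesssim\delta_{k-1}$ by Lemma 2.2(1),(3). ∎

**Theorem 3.3** *Under (A1) and (A2), every run of Algorithm 2.1 satisfies $\hat u^k\to u^*$, $\Delta(\hat u^k)\lesssim v_k$, and $k(\varepsilon)=O(\ln^2(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

*Proof.* The centers lie in a bounded level set. For $x:=\hat u^k$, insert $x+\alpha(u^*-x)$ in the definition of $\Phi(x)$. For a small fixed $\alpha>0$, Lemma 2.2(2) and (A1) give

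$$v_k\ge\alpha\Delta(x)-\alpha^2|x-u^*|^2/2t\gtrsim\Delta(x). \tag{3.1}$$

So each descent step reduces $\Delta$ by a fixed factor. If there are only finitely many descent steps, then $e_k\to0$ by Lemma 2.2(3), hence $v_k\to0$, and the last center is $u^*$. In both cases $\hat u^k\to u^*$, and the centers eventually stay in $\mathcal N$.

Before iteration $k(\varepsilon)$, each descent step has $\Delta(\hat u^k)\ge\kappa v_k>\kappa\varepsilon$, so there are $O(\ln(1/\varepsilon))$ of them. Each null step has $r_k\ge e_k>(1-\kappa)\varepsilon$. By Lemma 3.2(2), at most $O(\ln(1/\varepsilon))$ such steps with center in $\mathcal N$ occur consecutively. ∎

## 4 The exact rate

Theorem 3.3 multiplies two worst cases and ignores the warm start of each cycle. We now show that its order is nevertheless attained.

### 4.1 Nondegenerate problems

Throughout this section we make three assumptions. The first implies (A1) and (A2).

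**(B1)** $\sigma$ has a Lipschitz Hessian near $u^*$, and $H:=\nabla^2\sigma(u^*)$ is positive definite.

Put $g_*:=-\nabla\sigma(u^*)\in\partial\pi(u^*)$, $\mathcal V:=\operatorname{span}\{g_i-g_*:i\in I_*\}$ and $\mathcal U:=\mathcal V^\perp$. Let $P$ and $Q$ be the orthogonal projectors onto $\mathcal U$ and $\mathcal V$. The kink of $\pi$ through $u^*$ is $u^*+\mathcal U$.

**(B2)** $\mathcal U$ and $\mathcal V$ are nonzero. If $J\subset I_*$ and $g_*\in\operatorname{co}\{g_i\}_{i\in J}$, then $\{g_i-g_*\}_{i\in J}$ spans $\mathcal V$.

The second requirement only keeps $g_*$ off finitely many lower-dimensional polytopes in $\partial\pi(u^*)$.

Let $\mu$ be the least eigenvalue of $PH$ on $\mathcal U$, with unit eigenvector $w$. Define the symmetric operators
$$M:=(\mathrm{Id}+tPH)^{-1}\ \text{ on }\mathcal U,\qquad R:=tQH(\mathrm{Id}+tH)^{-1}\ \text{ on }\mathcal V .$$
Their eigenvalues lie in $(0,1)$. The largest one of $M$ is $\lambda:=1/(1+t\mu)$. Let $\rho$ be the largest one of $R$.

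**(B3)** The eigenvalue $\mu$ is simple, and $QHw$ is not orthogonal to the eigenspace of $R$ for $\rho$.

The rate is governed by

$$\zeta:=\frac{\ln((1-\kappa)/\lambda)}{\ln\rho},\qquad s_0:=\frac{\ln\lambda}{\ln\rho}. \tag{4.1}$$

Note that $\zeta>0$ if and only if $t\mu<\kappa/(1-\kappa)$.

For small $d$ we have $\Delta(u^*+d)=E(d)+S(d)$, where

$$\begin{aligned}E(d)&:=\max_{i\in I_*}\langle g_i-g_*,d\rangle=E(Qd)\asymp|Qd|,\\ S(d)&:=\sigma(u^*+d)-\sigma(u^*)+\langle g_*,d\rangle=\tfrac12\langle d,Hd\rangle+O(|d|^3).\end{aligned} \tag{4.2}$$

To check that $E>0$ on $\mathcal V\setminus\{0\}$, write $g_*$ as a convex combination, with positive weights, of some $\{g_i\}_{i\in J}$, $J\subset I_*$. If $E(d)\le0$, then $d\perp g_i-g_*$ for all $i\in J$, so $Qd=0$ by (B2).

Let $d^l:=x^l-u^*$ and $a_l:=\langle w,d^l\rangle$. We call a run *tangential* if it has infinitely many descent steps, all $d^l\ne0$, and $|a_l|/|d^l|\to1$.

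### 4.2 Analysis of a cycle

We first show that the choice of cuts eventually ceases to matter.

**Lemma 4.1** *If there are infinitely many descent steps, then $u^k\to u^*$, and for all large $k$ we have $\operatorname{supp}\nu^k\subset I_*$ and $\check u^{k+1}\in u^*+\mathcal U$.*

*Proof.* Along descent steps, $e_k\le v_k\le\Delta(\hat u^k)/\kappa\to0$. By Lemma 2.2(2)–(4), $\delta_k\to0$ and $\omega_k\to0$ along the whole sequence. Hence $u^{k+1},\check u^{k+1}\to u^*$ and $g_{\nu^k}\to g_*$.

For large $k$, the set $J_k$ contains $i_k\in I_*$, and $\ell_{i_k}$ exceeds every piece outside $I_*$ at $\check u^{k+1}$. Thus $J:=\operatorname{supp}\nu^k\subset I_*$. There are finitely many possible supports and $g_{\nu^k}\to g_*$, so eventually $g_*\in\operatorname{co}\{g_i\}_{i\in J}$. The numbers $\langle g_i-g_*,\check u^{k+1}-u^*\rangle$, $i\in J$, are equal, and a convex combination of them is zero. So they all vanish, and (B2) applies. ∎

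Consider a late cycle of such a run, with center $u^*+d$, $d\neq0$, and length $N$. Write its trial points as $u^*+d_j$, $j=1,\dots,N$, and put $d_0:=d$. If $\nu$ is the multiplier of its $j$th iteration, then Lemma 4.1 and Steps 1 and 2 give

$$t(g_\nu-g_*)=Qd-tQ\nabla S(d_{j-1}),\qquad d_j+t\nabla S(d_j)=Pd+tQ\nabla S(d_{j-1}). \tag{4.3}$$

**Lemma 4.2** *In every sufficiently late cycle, the following hold for $1\le j\le N$.*

(1) $\rho^N\gtrsim|d|+|Qd|/|d|$.

(2) $d_j=MPd+O(\rho^j|d|+|d|^2)$.

(3) $Qd_j=(\mathrm{Id}-R)R^{j-1}z+O(j\rho^j|d|^2)$, *where* $z:=tQH(d-MPd)$.

(4) *The predicted descent satisfies $v\asymp\Delta(u^*+d)$, and the descent test has the form*
$$(1+O(|d|))\,E(d_j)\le(1-\kappa)\big[E(d)+S(d)-S(d_j)\big]. \tag{4.4}$$

*Proof.* The inverse function theorem gives $\bar d\in\mathcal U$ with $\bar d+tP\nabla S(\bar d)=Pd$ and $\bar d=MPd+O(|d|^2)$. It is a fixed point of the recursion in (4.3).

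Let $z_j:=tQ(\nabla S(d_j)-\nabla S(\bar d))$, and let $H_j$ be the mean of $\nabla^2S$ over $[\bar d,d_j]$. Subtracting the fixed point equation from (4.3), we get
$$d_j-\bar d=(\mathrm{Id}+tH_j)^{-1}z_{j-1},\qquad z_j=R_jz_{j-1},\qquad Qd_j=z_{j-1}-z_j,$$
where $R_j:=tQH_j(\mathrm{Id}+tH_j)^{-1}$ on $\mathcal V$. Since $\|R_j\|\le1$ and $z_0=z+O(|d|^2)$, all $d_j$ are $O(|d|)$. Therefore $\|R_j-R\|\le K|d|$ for a constant $K$, and

$$|z_j-R^jz_0|\le\big((\rho+K|d|)^j-\rho^j\big)|z_0|. \tag{4.5}$$

Put $\phi_j:=\langle g_\nu-g_*,d_j\rangle$. By (4.3), $|\phi_j|\lesssim|d||Qd_j|$. At the $j$th iteration,
$$e=E(d_j)-\phi_j,\qquad v=E(d)+S(d)-S(d_j)-\phi_j .$$
This gives (4.4) and $v\le\Delta(u^*+d)+O(|d|^2)$. Together with (3.1), it proves (4).

If $N>1$, iteration $N-1$ is a null step, so
$$(\rho+K|d|)^N|d|\gtrsim|Qd_{N-1}|\gtrsim e\gtrsim v\gtrsim|Qd|+|d|^2 .$$
The inequality between the outer terms is trivial for $N=1$. It yields $N\lesssim\ln(1/|d|)$, and hence $(\rho+K|d|)^j=\rho^j(1+O(j|d|))$ for $j\le N$. This proves (1), and (4.5) now gives (2) and (3). ∎

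Next we compare consecutive cycles. Let
$$\vartheta_l:=|d^l|+\frac{|d^l-a_lw|}{|a_l|},\qquad \bar N_l:=\frac{\ln|a_l|}{\ln\rho},$$
both taken to be infinite if $a_l=0$.

**Lemma 4.3** (1) *For late cycles, as $\vartheta_l\to0$ we have $N_l\to\infty$, $a_{l+1}/a_l\to\lambda$ and $\Delta(x^{l+1})\asymp|a_l|\rho^{N_l}$.*

(2) *There is $K$ such that, if $l$ is large and $\vartheta_{l-1}$, $\vartheta_l$ are small enough, then*
$$\min\{N_{l-1}+\lceil\zeta\rceil,\ \bar N_l-K\}\le N_l\le\min\{N_{l-1}+\lfloor\zeta\rfloor+1,\ \bar N_l+K\}. \tag{4.6}$$

*Proof.* Below, $o(1)$ tends to zero uniformly with $\vartheta_l$ in part (1), and with $\vartheta_{l-1}+\vartheta_l$ in part (2). Replacing $w$ by $-w$ if necessary, assume $a_l>0$.

(1) In Lemma 4.2(3) we have $z=a_l[t(1-\lambda)QHw+o(1)]$ and $j|d|=o(1)$. Let $z_*$ be the projection of $t(1-\lambda)(\rho^{-1}-1)QHw$ onto the eigenspace of $R$ for $\rho$. By (B3), $z_*\ne0$. Then
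$$Qd_j=a_l\rho^j\big(z_*+z'_j+o(1)\big),$$
where $\{z'_j\}$ is a fixed sequence that is orthogonal to $z_*$ and tends to zero. In particular, $E(d_j)\asymp a_l\rho^j$.

Since $E(d^{l+1})\le\Delta(x^l)=o(a_l)$, we get $N_l\to\infty$. Lemma 4.2(2) then gives $a_{l+1}/a_l\to\lambda$. With $E_*:=E(z_*)>0$, we also have

$$E(d^{l+1})=(E_*+o(1))\,a_l\rho^{N_l}. \tag{4.7}$$

Finally, $S(d^{l+1})\lesssim a_l^2\lesssim a_l\rho^{N_l}$ by Lemma 4.2(1).

(2) Apply (1) to cycle $l-1$. It shows that $a_{l-1}>0$ and, by (4.7), that $E(d^l)=(E_*/\lambda+o(1))a_l\rho^{N_{l-1}}$. For indices $j\le N_l$ that tend to infinity,
$$E(d_j)=(E_*+o(1))a_l\rho^j,\qquad S(d^l)-S(d_j)=\big(\tfrac\mu2(1-\lambda^2)+o(1)\big)a_l^2 .$$
Divide (4.4) by $E_*a_l$ and use $(1-\kappa)/\lambda=\rho^\zeta$. For such $j$, the test becomes

$$(1+o(1))\rho^j\le(1+o(1))\rho^{N_{l-1}+\zeta}+(B+o(1))a_l \tag{4.8}$$

with a constant $B>0$.

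If the cycle reaches $j=N_{l-1}+\lfloor\zeta\rfloor+1$, then (4.8) holds there and the cycle ends. Lemma 4.2(1) gives $\rho^{N_l}\gtrsim a_l$, that is, $N_l\le\bar N_l+K$. This proves the upper bound.

For the lower bound, suppose $N_l<N_{l-1}+\lceil\zeta\rceil$. Then $N_{l-1}+\zeta-N_l\ge\zeta-\lceil\zeta\rceil+1>0$. So (4.8) with $j=N_l$ forces $\rho^{N_l}\lesssim a_l$, that is, $N_l\ge\bar N_l-K$. ∎

### 4.3 Tangential runs and their rate

Below the threshold, the descent test itself keeps a run tangential.

**Lemma 4.4** *Suppose $\zeta>0$. For a small $\eta>0$, depending only on the problem, $t$ and $\kappa$, the set*
$$\Omega:=\{x:\Delta(x)<\eta|\langle w,x-u^*\rangle|\}$$
*is nonempty and open, and every run with a center in $\Omega$ is tangential.*

*Proof.* All constants in this proof are independent of the run. By (A1) and convexity, $\Delta(u^*+d)\gtrsim\min\{|d|,|d|^2\}$. So $\Omega$ lies within distance $O(\eta)$ of $u^*$, where $\theta$ is continuous, and is open. It contains $u^*+aw$ for all small $a\ne0$.

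Consider a descent step from $u^*+d$ to $u^*+d'$ with multiplier $\nu$. Denote the two objective errors by $\Delta\ge\Delta'$, and suppose $\Delta$ is small. By (4.2), $|d|,|d'|\lesssim\Delta^{1/2}$ and $|Qd|,|Qd'|\lesssim\Delta$. Since $e\le v\le\Delta/\kappa$, the weight of $\nu$ outside $I_*$ is $O(\Delta)$, so $P(g_\nu-g_*)=O(\Delta)$.

Step 2 reads $d'+t\nabla S(d')=d-t(g_\nu-g_*)$. Hence $g_\nu-g_*=O(\Delta^{1/2})$ and

$$Pd'=MPd+O(\Delta),\qquad S(d')\le\lambda^2S(d)+O(\Delta^{3/2}). \tag{4.9}$$

Moreover, $\ell_\nu(u^*)\le\pi(u^*)$ implies $v\ge\Delta-S(d')-\langle g_\nu-g_*,d'\rangle$. The descent test therefore gives
$$\Delta'\le(1-\kappa)\Delta+\kappa S(d')+O(\Delta^{3/2}).$$

Since $\zeta>0$, we can choose $\beta$ with $\max\{1-\kappa,\lambda^2\}<\beta<\lambda$. Choose $K_1>0$ with $(\kappa+K_1)\lambda^2\le\beta K_1$. Then, for small $\Delta$,
$$\Delta'+K_1S(d')\le\beta\,[\Delta+K_1S(d)].$$

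Renumber the centers so that $x^0\in\Omega$. As $0\le S(d)\le\Delta$, induction gives $\Delta(x^l)\le(1+K_1)\beta^l\Delta(x^0)$. By (4.9), $a_{l+1}=\lambda a_l+O(\beta^l\Delta(x^0))$. Thus
$$|\lambda^{-l}a_l-a_0|\lesssim\Delta(x^0)<\eta|a_0|,$$
and $|a_l|\ge\lambda^l|a_0|/2$ if $\eta$ is small. So no center equals $u^*$, and by Theorem 3.3 there are infinitely many descent steps.

Finally, $Qd^l=O(\beta^l)$. The part of $Pd^l$ orthogonal to $w$ is $o(\lambda^l)$ by (4.9), because the other eigenvalues of $M$ are smaller than $\lambda$. ∎

We can now give the main result. The $k$th iteration uses one oracle call and one pair of subproblems, so the rates below account for all of them.

**Theorem 4.5** *Assume (B1)–(B3).*

(1) *If $t\mu<\kappa/(1-\kappa)$, then every run started in the nonempty open set $\Omega$ is tangential. Every tangential run satisfies*
$$N_l=\Theta(l),\qquad v_k\asymp\Delta(\hat u^k)=e^{-\Theta(\sqrt k)},\qquad k(\varepsilon)=\Theta(\ln^2(1/\varepsilon)).$$

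(2) *If in addition $\zeta$ is not an integer, let $s:=\min\{\lceil\zeta\rceil,s_0\}$. Then every tangential run satisfies*
$$\frac{N_l}{l}\to s,\qquad \frac{\ln\Delta(\hat u^k)}{\sqrt k}\to\sqrt{\frac2s}\,\ln(\lambda\rho^s),\qquad k(\varepsilon)\sim\frac s2\left(\frac{\ln\varepsilon}{\ln(\lambda\rho^s)}\right)^2 .$$

(3) *If $t\mu>\kappa/(1-\kappa)$, no run is tangential. If moreover $\dim\mathcal U=1$ and $\zeta>-1$, then $v_k$ and $\Delta(\hat u^k)$ converge to zero R-linearly in every run.*

*Proof.* (1), (2) The first assertion is Lemma 4.4. In a tangential run $\vartheta_l\to0$, so $\bar N_l/l\to s_0$ by Lemma 4.3(1). By (4.6),
$$\limsup_l N_l/l\le\min\{\lfloor\zeta\rfloor+1,\ s_0\}.$$
For any $s'<\min\{\lceil\zeta\rceil,s_0\}$ and large $l$, (4.6) also gives
$$N_l-s'l\ge\min\{N_{l-1}-s'(l-1),\ 0\}.$$
So $N_l-s'l$ is bounded below, and $\liminf_lN_l/l\ge\min\{\lceil\zeta\rceil,s_0\}>0$.

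Let iteration $k$ belong to cycle $l$. Lemmas 4.2(4) and 4.3(1) give
$$v_k\asymp\Delta(x^l),\qquad \ln\Delta(x^l)=l\ln\lambda+N_{l-1}\ln\rho+o(l).$$
Since $k=\Theta(l^2)$, this proves (1). If $\zeta$ is not an integer, the two bounds on $N_l/l$ coincide. Then $k\sim sl^2/2$ and $\ln\Delta(x^l)\sim l\ln(\lambda\rho^s)$, which proves (2).

(3) Now $\lfloor\zeta\rfloor+1\le0$. In a tangential run, $N_l$ would be eventually nonincreasing by (4.6), contradicting $N_l\to\infty$.

Let $\dim\mathcal U=1$ and $-1<\zeta<0$. If some center equals $u^*$, so do all later ones. Then $v_k\le e_k$ by (2.1), and Lemma 3.2(2) gives the claim.

Otherwise there are infinitely many descent steps. Fix a large integer $N_*$, and suppose $N_l\ge N_*$ in a sufficiently late cycle. Since $Pd^l=a_lw$, Lemma 4.2(1),(2) give $\vartheta_l,\vartheta_{l+1}\lesssim\rho^{N_*}$. So (4.6) applies to cycle $l+1$. Because $\lceil\zeta\rceil=\lfloor\zeta\rfloor+1=0$ and $\bar N_{l+1}\to\infty$, it yields $N_*\le N_{l+1}\le N_l$. Hence $\{N_l\}$ is bounded. As $\Delta(x^l)$ decreases geometrically, Lemma 4.2(4) finishes the proof. ∎

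**Remark 4.6** (1) Recording the best trial point does not improve the rate. At a late null step, the failure of (4.4) gives $\Delta(u^{k+1})\gtrsim\Delta(\hat u^k)$.

(2) If $J_k=I$, unlimited looping between the subproblems with a threshold $\check\kappa\ge\kappa$ [8, Sect. 4.1] amounts to Algorithm 2.1 with $\check\kappa$ in place of $\kappa$. Theorem 4.5 then counts pairs of subproblems, although the loops need no oracle calls.

(3) For $\zeta\le0$, we claim linear convergence only in the case stated in Theorem 4.5(3).

## 5 A linearly convergent modification

To keep the cycles short, one should only require $r_k$ to be of first order in the distance to $u^*$. Tests with absolute tolerances are classical [2, 18]; see also [12]. The rule below adjusts its tolerance to this distance without using any problem constants.

At Step 0, choose any $\tau>0$ and set $n:=1$. Replace Step 4 by the following.

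**Step 4′** (*Residual test*). If $r_k>\tau/n^2$, set $\hat u^{k+1}:=\hat u^k$. Otherwise accept the step: set $\hat u^{k+1}:=u^{k+1}$, and

- if $|u^{k+1}-\hat u^k|\le\tau$, halve $\tau$ and reset $n:=1$;
- otherwise increase $n$ by 1.

A *stage* consists of the iterations with a common value of $\tau$. Cycles now end at accepted steps. The values $\theta(\hat u^k)$ need not be monotone.

**Theorem 5.1** *Consider Algorithm 2.1 with Step 4′.*

(1) *If $\theta$ has a minimizer, the centers converge to a minimizer.*

(2) *Under (A1) and (A2), $\hat u^k\to u^*$ R-linearly and $k(\varepsilon)=O(\ln(1/\varepsilon))$.*

*Proof.* (1) In an infinite cycle, Lemma 2.2(3) would give $r_k\to0$. So all cycles are finite. The errors $e_k$ of accepted steps are summable, since a stage contributes at most $\tau\sum_nn^{-2}$.

For an accepted step from $x$ to $x'$ and any minimizer $u^*$, (2.2) gives

$$2t\Delta(x')+|x'-x|^2+|x'-u^*|^2\le|x-u^*|^2+2te_k. \tag{5.1}$$

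Hence $|x^l-u^*|$ converges for every minimizer $u^*$, $\Delta(x^l)\to0$, and $x^{l+1}-x^l\to0$. The bounded sequence $\{x^l\}$ has a cluster point, which is a minimizer by closedness and is therefore its limit. Also, every stage ends.

(2) The exact step $x'=T(x)$ satisfies (5.1) without the error term. So by (A1) there is $\beta<1$ with $|T(x)-u^*|\le\beta|x-u^*|$ on $\mathcal N$. By Lemma 3.2(1), late accepted steps satisfy

$$|x'-u^*|\le\beta|x-u^*|+K\tau/n^2. \tag{5.2}$$

At the last step of a stage, $|x-u^*|\le|x'-u^*|+\tau$, so (5.2) gives $|x'-u^*|\lesssim\tau$. Thus each late stage starts within $O(\tau)$ of $u^*$. After $n$ accepted steps of this stage, the distance is
$$O\Big(\tau\Big[\beta^n+\sum_{j=1}^n\beta^{n-j}j^{-2}\Big]\Big).$$
The bracket tends to zero. So a late stage has at most $n_0$ accepted steps, for a fixed $n_0$, and each has length $O(\tau)$.

Next we bound the cycle following an accepted step $k$ from $x$ to $x'$. We have $|u_{x'}(\nu^k)-u^{k+1}|\le|x'-x|$, and $\pi-\ell_{\nu^k}$ is $\Gamma$-Lipschitz. Apply Lemma 3.1 to $x'$, $\nu^k$ and $\check u^{k+1}$, and then Lemma 2.2(4), to get
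$$\delta_{k+1}\lesssim(r_k+|x'-x|)^2\lesssim\tau^2 .$$
The next acceptance threshold is at least $\tau/(2n_0^2)$. By Lemma 3.2(2), it is reached in a bounded number of iterations.

So the stages have bounded length, and $\tau$ decreases R-linearly in $k$. In late stages $|\hat u^k-u^*|\lesssim\tau$, and $\Delta(\hat u^k)\lesssim\tau$ by (5.1). At accepted steps, (2.1) gives $v_k\le\Delta(\hat u^k)+e_k\lesssim\tau$. ∎

## 6 Application to multicommodity network flows

### 6.1 General networks

Consider a directed graph with $m$ arcs and finitely many commodities, each with a source, a sink and a positive demand. Let $I$ index the routings that send each commodity along a single simple path, and let $y^i$ be the total arc flow of routing $i$. For nondecreasing arc costs $f_j$, the NMFP is

$$f_*:=\min\Big\{f(y):=\sum_{j=1}^mf_j(y_j):\ y\in\operatorname{co}\{y^i\}_{i\in I}\Big\}. \tag{6.1}$$

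Its dual is (1.1) with $\sigma=f^*$ and $\ell_i=-\langle y^i,\cdot\rangle$. We use the costs of [8, Sect. 6.3], extended linearly with slope $f_j'(0)$ to negative arguments. Here $c_j>0$, $\alpha_j\ge0$, $\beta_j>0$ and $\gamma_j\ge2$.

| Type | $f_j(y)$ for $y\ge0$ | $\sigma_j(u)$ | $\operatorname{dom}\sigma_j$ |
|---|---|---|---|
| Kleinrock | $y/(c_j-y)$ if $y<c_j$, else $\infty$ | $(\sqrt{c_ju}-1)^2$ | $[1/c_j,\infty)$ |
| BPR | $\alpha_jy+\beta_jy^{\gamma_j}$ | $\text{const}\cdot(u-\alpha_j)^{\gamma_j/(\gamma_j-1)}$ | $[\alpha_j,\infty)$ |
| linear | $\alpha_jy$ | $0$ | $\{\alpha_j\}$ |

The domain of $f$ is open, and $\nabla f$ is locally Lipschitz on it. If $f_*<\infty$, then (6.1) has a solution $y^*$, the point $u^*:=\nabla f(y^*)$ minimizes $\theta$, and $\theta_*=-f_*$.

The aggregate flow $\check y^k:=-g_{\nu^k}$ meets all demands. As in [8, Sect. 6.2], it yields the computable duality gap
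$$G_k:=f(\check y^k)+\theta(\hat u^k)\ge\Delta(\hat u^k).$$

**Theorem 6.1** *Suppose $f_*<\infty$. Suppose also that $y_j^*>0$ for every BPR arc with $\gamma_j>2$ that lies on a shortest path of some commodity for the lengths $u^*$. Then (A1) and (A2) hold, and with either Step 4 or Step 4′ we have $G_k\lesssim v_k$ whenever $v_k$ is small. Consequently, a gap $G_k\le\varepsilon$ is reached in $O(\ln^2(1/\varepsilon))$ iterations with Step 4, and in $O(\ln(1/\varepsilon))$ iterations with Step 4′.*

*Proof.* Each $\sigma_j$ is strongly convex on bounded subsets of its domain, which gives (A1).

Let $Z$ consist of the BPR arcs with $\gamma_j>2$ and $y^*_j=0$. No routing in $I_*$ uses them. Near $u_j^*$, every other $\sigma_j$ is a smooth convex function plus the indicator function of its domain. This gives (A2).

The sequences $\{q^k\}$ and $\{u^{k+1}\}$ are bounded and $u^{k+1}=\nabla f(q^k)$, so $q^k$ stays in a compact subset of $\operatorname{dom}f$. By Lemma 2.2(2), $|\check y^k-q^k|^2\le v_k/t$. For small $v_k$ we obtain
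$$f(\check y^k)\le f(q^k)+\langle u^{k+1},\check y^k-q^k\rangle+O(v_k)=-\sigma(u^{k+1})-\ell_{\nu^k}(u^{k+1})+O(v_k).$$
So $G_k\lesssim v_k$, and Theorems 3.3 and 5.1 apply. ∎

**Remark 6.2** For Algorithm 2.1, the condition on BPR arcs cannot be dropped. Take two parallel arcs with costs $\alpha y$ and $\alpha y+\beta y^\gamma$, $\gamma>2$. Start at $u^1=u^*=(\alpha,\alpha)$ with $q^0=0$, let the oracle first choose the second arc, and keep all cuts.

The center never moves. If $y_k>0$ is the aggregate flow on the second arc, then Step 2 gives $\beta\gamma(q_2^k)^{\gamma-1}=t(y_k-q_2^k)$, and Step 1 gives $y_{k+1}=(y_k+q^k_2)/2$. Hence $y_k\downarrow0$ and $y_k-y_{k+1}\asymp y_k^{\gamma-1}$, so $G_k=\beta y_k^\gamma\asymp k^{-\gamma/(\gamma-2)}$.

### 6.2 Two parallel arcs

The set $\Omega$ of Lemma 4.4 is small, but runs can enter it from far away. Consider one commodity with demand $\bar y<c_1+c_2$ on two parallel Kleinrock arcs. Put

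$$U:=\Big(\frac{\sqrt{c_1}+\sqrt{c_2}}{c_1+c_2-\bar y}\Big)^2,\qquad h_j:=\frac{\sqrt{c_j}}{2U^{3/2}},$$

$$\lambda=\frac{2}{2+t(h_1+h_2)},\qquad \rho=\frac12\sum_{j=1}^2\frac{th_j}{1+th_j}. \tag{6.2}$$

**Theorem 6.3** *Fix $c_1\ne c_2$, $t>0$, $\kappa\in(0,1)$ and $u^1\in C$. For every demand $\bar y$ sufficiently close to $c_1+c_2$, every run of Algorithm 2.1 from $u^1$ satisfies*
$$G_k=\exp\Big(-(1+o(1))\sqrt{8k\,\ln(1/\lambda)\ln(1/\rho)}\Big)\qquad(k\to\infty),$$
*and the same formula holds for $\Delta(\hat u^k)$.*

*Proof.* Demands close to $c_1+c_2$ correspond to large $U$. We have $\sigma_j'(u)=c_j-\sqrt{c_j/u}$, so for large $U$,
$$u^*=(U,U),\qquad y_j^*=\sigma'_j(U)\ge c_j/2,\qquad H=\operatorname{diag}(h_1,h_2).$$
The space $\mathcal U$ is spanned by $(1,1)$, and $g_*=-y^*$ lies strictly between the two gradients of $\pi$. Since $h_1\ne h_2$, assumptions (B1)–(B3) hold, with $\lambda$ and $\rho$ given by (6.2).

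As $U\to\infty$, we have $\lambda\to1$ and $\rho\to0$. So eventually $\zeta,s_0\in(0,1)$, $s=s_0$ and $\lambda\rho^s=\lambda^2$. By Lemma 4.4 and Theorems 4.5 and 6.1, it remains to show that some center lies in $\Omega$.

From now on, the constants in $\lesssim$ depend neither on $U$ nor on the run, and $U$ is large. Let
$$\Delta_l:=\Delta(x^l),\qquad b_l:=U-\tfrac12(x_1^l+x_2^l),\qquad n_l:=|x^l_1-x_2^l|.$$
Both pieces of $\pi$ are active at $u^*$, so the decomposition $\Delta=E+S$ holds on all of $C$, with $S\ge0$ and $E(d^l)\asymp n_l$. Using $f_*=\sum_j(\sqrt{c_jU}-1)$ and Lemma 2.2(2), we get

$$n_l\lesssim\Delta_l\le\sigma(u^1)+f_*\lesssim U^{1/2},\qquad |x^{l+1}-x^l|^2\le t\Delta_l/\kappa\lesssim U^{1/2}. \tag{6.3}$$

The centers converge to $u^*$ and $b_0=U-O(1)$. So there is a first $l$ with $b_l\le U/2$, and for it $b_l\ge U/3$ by (6.3). Thus, for this $l$,

$$0<b_l\le U/2\quad\text{and}\quad\Delta_l\le b_l. \tag{6.4}$$

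We show that (6.4) persists. If it holds for $l$, then $x^l\neq u^*$, so $x^{l+1}$ exists. By (6.3), both centers lie in the box $[U/3,2U]^2$, on which $\sigma_j''\lesssim U^{-3/2}$. Summing the two coordinates in Step 2 gives

$$2(b_l-b_{l+1})=t\sum_{j=1}^2\big(\sigma_j'(U)-\sigma_j'(x_j^{l+1})\big). \tag{6.5}$$

The right side is $O(U^{-3/2}(|b_{l+1}|+n_{l+1}))$, and $n_{l+1}\lesssim\Delta_l\le b_l$. Hence

$$|b_{l+1}-b_l|\lesssim U^{-3/2}b_l, \tag{6.6}$$

and in particular $b_{l+1}>0$. Also $b_{l+1}\le U/2$. Indeed, either $b_{l+1}\le n_{l+1}\lesssim U^{1/2}$, or both coordinates of $x^{l+1}$ are below $U$ and (6.5) gives $b_{l+1}<b_l$.

To bound $\Delta_{l+1}/b_{l+1}$, we distinguish two cases. If $\Delta_l\le2S(d^l)$, then $\Delta_{l+1}\le\Delta_l\lesssim U^{-3/2}b_l^2$.

Otherwise $E(d^l)\asymp n_l\asymp\Delta_l$. Insert $x^l-\alpha Qd^l$, $\alpha\in[0,1]$, in the definition of $\Phi(x^l)$. This multiplies $E$ by $1-\alpha$ and changes $S$ by $O(\alpha U^{-1/2}n_l)$. By Lemma 2.2(2), the predicted descent satisfies
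$$v\ge\max_{\alpha\in[0,1]}\Big\{\frac{\alpha E(d^l)}2-\frac{\alpha^2n_l^2}{4t}\Big\}\gtrsim\min\{\Delta_l,1\}\gtrsim U^{-1/2}\Delta_l .$$
So the relative decrease of $\Delta_l$ is at least of order $U^{-1/2}$, whereas the relative change of $b_l$ is $O(U^{-3/2})$ by (6.6).

Combining the cases, there are a constant $K$ and a number $\chi_U<1$, independent of $l$, such that
$$\frac{\Delta_{l+1}}{b_{l+1}}\le\max\Big\{\chi_U\frac{\Delta_l}{b_l},\ KU^{-3/2}b_l\Big\}\le1 .$$
This proves (6.4) for all later $l$. Since $b_l\to0$, it also gives $\Delta_l/b_l\to0$. As $|a_l|=\sqrt2\,b_l$, the centers eventually lie in $\Omega$. ∎

Theorem 6.3 applies in particular to $\kappa=0.1$, the constant stepsize $t=1$ and $u_j^1=16/(9c_j)$, which are the initial settings of [8, Sect. 7]. On the same network, the unsplit bundle method becomes the proximal point method once both cuts are stored, and then converges linearly (cf. [14]). By Theorem 5.1, Step 4′ recovers linear convergence while keeping the splitting.
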